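# Minimax Regret of Joint Assortment and Pricing under Markov Chain Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices and assortments under a known Markov chain choice model are well understood, but much less is known about the cost of learning the model while selling. We determine this cost, up to logarithmic factors, when neither the chain nor the demand curves are known and the curves have no parametric form. With $N$ products, $K$ display slots ($2\le K\le N/2$), $M$ admissible prices and $T$ customers, the minimax regret is $\widetilde\Theta\big(\sqrt{N(NK+M)T}\big)$. With continuous prices it is $\widetilde\Theta(N^{1/3}T^{2/3})$ for every $K$, as it would be if the chain were known. Both statements hold after a polynomial burn-in, which is the only place where the conditioning of the chain enters.

## 1 Introduction

The Markov chain choice model (Blanchet et al., 2016) describes a customer who moves from product to product until she buys one or leaves. It contains the multinomial logit (MNL) model, and it supports assortment optimization (Feldman and Topaloglu, 2017; Désir et al., 2020), pricing (Dong et al., 2019) and the two together (Kleywegt and Shao, 2022). Learning guarantees have mostly been obtained for simpler models. For assortments under MNL the minimax regret is $\widetilde\Theta(\sqrt{NT})$ (Agrawal et al., 2019; Chen and Wang, 2018), and prices can be included when utilities are parametric (e.g., Zhang et al., 2026). For one product with an arbitrary demand curve the regret is $\widetilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003). For several products, general nonparametric guarantees have an exponent that tends to one with the dimension, unless demand is very smooth (Besbes and Zeevi, 2012).

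For Markov chain choice, Gupta and Hsu (2017) identify the chain from exact choice probabilities on small assortments. The closest results to ours are those of Gallego and Lu (2021) and, under a display constraint, Li et al. (2025). Both keep prices fixed, and their explore-then-commit algorithms have worst-case guarantees of order $T^{2/3}$. We know of no regret bound for pricing in this model.

In this paper the seller chooses both the assortment and the prices. We first write sales as the solution of a balance equation with $N^2+NM$ unknowns (Sect. 2). We build an elimination algorithm on this equation and prove matching upper and lower bounds (Sects. 3 and 4). With a single price, they give the rate $\widetilde\Theta(N\sqrt{KT})$ for cardinality-constrained assortments. We then pass to continuous prices (Sect. 5) and illustrate the results on the logit model (Sect. 6).

## 2 Preliminaries

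**Markov chain choice with prices.** There are $N$ products, a price set $\mathcal X\subseteq[0,1]$, and a family $\mathcal F$ of feasible assortments. The family contains all singletons, is closed under taking subsets, and has members of size at most $K$. The *cardinality constraint* is the family of all sets of size at most $K$. Until Sect. 5, $|\mathcal X|=M$ is finite. An *item* is a product together with a price. An *offer* $o=(S,x)$ consists of $S\in\mathcal F$ and $x\in\mathcal X^S$.

A model consists of a sub-probability row vector $\lambda$, a substochastic $N\times N$ matrix $P$, and non-increasing curves $\beta_i:\mathcal X\to[0,1]$. A customer starts at product $i$ with probability $\lambda_i$. At each visit to $i\in S$ she buys it with probability $\beta_i(x_i)$, independently of the past. If she does not buy, or if $i\notin S$, she moves to $j$ with probability $P_{ij}$. All missing mass corresponds to leaving.

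Let $p_o(i)$ be the probability that she buys $i$. The revenue of $o$ is $R(o)=p_o\cdot x$. We use a quantitative form of the usual positivity conditions (cf. Feldman and Topaloglu, 2017).

**Assumption 1.** The model is *$\gamma$-regular* for a known $\gamma>0$: for every $i$, $\lambda_i\ge\gamma$, $\sum_jP_{ij}\le1-\gamma$ and $\beta_i(\min\mathcal X)\ge\gamma$.

Demand may vanish at all other prices.

**The balance equation.** Treating a randomly terminated walk as one decision, and computing its outcome through an absorbing chain, is standard for options in reinforcement learning (Sutton et al., 1999; Fruit and Lazaric, 2017). Here we need to know how the outcome varies with the termination probabilities. Let $G=(I-P)^{-1}$ and $u=\lambda G$, and define

$$
A_{ij}=\frac{G_{ij}}{u_j}\ \ (i\ne j),\qquad A_{jj}=0,\qquad q_{(j,x)}=\frac{\beta_j(x)\,u_j}{1-\beta_j(x)+\beta_j(x)G_{jj}} .
$$

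When an offer is fixed, the index $j$ stands for the item $(j,x_j)$. Let $q_o=(q_j)_{j\in S}$, and let $B_o$ be the $S\times S$ matrix with unit diagonal and off-diagonal entries $A_{ij}q_j$. We write $\|\cdot\|$ for the maximum absolute row sum.

**Proposition 1.** *For every offer $o=(S,x)$:*

*(i) $p_oB_o=q_o$, that is,*
$$
p_o(j)=q_j\Big(1-\sum_{i\in S}p_o(i)A_{ij}\Big),\qquad j\in S. \tag{1}
$$

*(ii) The entries of $B_o$ lie in $[0,1]$, $\|B_o^{-1}\|\le2/\gamma$, $A_{ij}\le1/\gamma$, and $\gamma^2q_j\le p_o(j)\le q_j$.*

*(iii) Removing some products from $o$ gives an offer $o'=(S',x_{S'})$ such that $B_{o'}^{-1}x_{S'}\in[0,1]^{S'}$, and such that $R(o')\ge\mu\cdot x$ for every $\mu\ge0$ with $\mu B_o\le q_o$. In particular, $R(o')\ge R(o)$.*

The proof is in App. A. By (1), $q_e$ is the demand for item $e$ when it is offered alone, and all substitution passes through a matrix $A$ that does not depend on prices.

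**Learning.** In each round $t\le T$ the seller presents an offer $o_t$ to a new customer. The seller observes only which product, if any, was bought.

**Definition 1.** With $R^*=\sup_oR(o)$, the regret is $\mathrm{Reg}(T)=\sum_{t=1}^T\big(R^*-R(o_t)\big)$.

## 3 Balance Elimination

The algorithm (Fig. 1) keeps an estimate $\hat p_o$ of the sales of every active offer. Each phase measures the error of $\hat p_o$ in the balance equation and corrects it by one Newton step. The outer structure is phased elimination for a misspecified linear model (Lattimore et al., 2020). We describe the two parts that are specific to our problem: the features and the sampling rule.

**Features.** An initialization produces rough estimates $\tilde q$ and $\tilde B_o$, and weights $w_e$. It also divides the items into *major* ones, whose demand is known to small relative error, and *minor* ones.

When $o$ is presented, let $\mathbf 1_Y$ be the indicator row vector of the purchase, which is zero if nothing is bought. For $j\in S$ we form

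$$
Z_{o,j}=\frac{[(\hat p_o-\mathbf 1_Y)\tilde B_o]_j}{\sqrt{w_j}},\qquad\text{with mean}\qquad m_{o,j}=\frac{[(\hat p_o-p_o)\tilde B_o]_j}{\sqrt{w_j}} .
$$

We extend $\hat p_o$ by zeros to $\mathbb R^N$ and regress $Z_{o,j}$ on

$$
\varphi_{o,j}=\begin{cases}\sqrt{w_j}\,\big(\hat p_o(j)\,\mathbf e_{x_j}\,;\ \hat p_o,\,1\big)\in\mathbb R^M\times\mathbb R^{N+1}&\text{if }(j,x_j)\text{ is major},\\[2pt] (\hat p_o,\,1)\in\mathbb R^{N+1}&\text{if it is minor},\end{cases}
$$

where $\mathbf e_x$ is the coordinate vector of price $x$. The major items of a product share one regression. Each minor item has its own.

**Sampling rule.** Let $V$ be the Gram matrix of the relevant regression, and let $h_{o,j}=\varphi_{o,j}^\top V^{-1}\varphi_{o,j}$. For a major item, the upper-left $M\times M$ block $V_{11}$ is diagonal. We split $h_{o,j}$ into a price part and a substitution part:

$$
h'_{o,j}=\frac{w_j\,\hat p_o(j)^2}{V_{11}(x_j,x_j)},\qquad h''_{o,j}=h_{o,j}-h'_{o,j}\ge0 .
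$$

Controlling the first part takes a union bound over items, while the second takes one over offers. The rule therefore gives the second part a larger weight.

> **Figure 1: Balance Elimination.**
>
> **Input:** $T\ge3$, $\gamma$, $\mathcal F$, $\mathcal X$. Set $\ell=\log T$, $\Lambda=100N\ell/\gamma$ and $\kappa=K+M/N$.
>
> **Initialization**
>
> 1. Present every item alone, and every feasible pair of products at the lowest price, $\lceil3\ell\Lambda^{34}\rceil$ times each. Let $\tilde q_e$ be the sales frequency of item $e$ alone. For a pair with frequencies $\tilde p_i,\tilde p_j$, set $\tilde A_{ij}=(\tilde q_e-\tilde p_j)/(\tilde q_e\tilde p_i)$, where $e=(j,\min\mathcal X)$. Form $\tilde q_o$ and $\tilde B_o$ from $\tilde q$ and $\tilde A$.
> 2. Set $w_e=\max\{\tilde q_e,\Lambda^{-4}\}$. Call $e$ major if $\tilde q_e>\Lambda^{-4}$, and minor otherwise.
> 3. Set $\hat p_o=\tilde q_o\tilde B_o^{-1}$ and $\tilde b_o=\tilde B_o^{-1}x$. The active offers are the nonempty ones with $\sum_{j\in S}w_j\tilde b_{o,j}^2\le2$.
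>
> **For** phases $r=1,2,\dots$, with $\varepsilon=\varepsilon_r=2^{1-r}\Lambda^{-11}$:
>
> 4. Deactivate every offer whose value $\hat p_o\cdot x$ is more than $100\sqrt\ell\,\varepsilon$ below the largest active value. Empty all regressions and set each Gram matrix to $I/T$.
> 5. While some active $o$ has $\sum_{j\text{ major}}(h'_{o,j}+\kappa h''_{o,j})>\varepsilon^2$, present it once. For each major $j$ in $o$, record $(\varphi_{o,j},Z_{o,j})$ and add $\varphi_{o,j}\varphi_{o,j}^\top$ to the Gram matrix of product $j$.
> 6. For each minor item $e=(j,x_j)$: while some active $o$ containing $e$ has $h_{o,j}>N\varepsilon^2$, present it once and update only the regression of $e$.
> 7. For every active $o$ and $j\in S$, set $\hat m_{o,j}=\varphi_{o,j}^\top V^{-1}\sum_t\varphi_tZ_t$, summing over the records of the relevant regression. Replace $\hat p_o$ by $\hat p_o-(\sqrt{w_j}\,\hat m_{o,j})_{j\in S}\,\tilde B_o^{-1}$.
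>
> Ties are broken by a fixed rule. If a step is undefined, the algorithm continues arbitrarily.

**Lemma 1.** *Suppose $T\ge M\Lambda^{36}$ and $R^*>0$. With probability at least $1-1/T$, every phase $r$ lasts at most $30N(NK+M)\ell/\varepsilon_r^2$ rounds and presents only offers with $R^*-R(o)\le200\sqrt\ell\,\varepsilon_r$.*

## 4 Regret Analysis

Throughout, $c$, $C$ and $N_0$ denote positive absolute constants.

**Theorem 1.** *For every $\gamma$-regular model, with probability at least $1-1/T$, Balance Elimination satisfies*
$$
\mathrm{Reg}(T)\le C\sqrt{N(NK+M)\,T}\,\log T+M\Big(\frac{100N\log T}{\gamma}\Big)^{36}.
$$

*Proof.* The claim is trivial if $T<M\Lambda^{36}$ or $R^*=0$. Otherwise we apply Lemma 1, which is proved in App. B. The initialization takes at most $M\Lambda^{36}$ rounds. Let $d=N(NK+M)$ and $\varepsilon_*=\sqrt{d\ell/T}$. The phases with $\varepsilon_r\ge\varepsilon_*$ cost at most $\sum_r6000\,d\ell^{3/2}/\varepsilon_r\le12000\,\ell\sqrt{dT}$. The remaining rounds cost at most $200\sqrt\ell\,\varepsilon_*T=200\,\ell\sqrt{dT}$. ∎

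*The bound.* The leading term does not involve $\gamma$, and hence does not involve the length of the customer's walk. This comes from Prop. 1(iii): for some optimal offer, errors in the balance equation affect revenue with coefficients in $[0,1]$. The costs of learning substitution and of learning demand curves add up, and only the first grows with $K$. The next result shows that both are necessary.

**Theorem 2.** *Consider the cardinality constraint with $\mathcal X=\{1/M,2/M,\dots,1\}$. Let $N\ge N_0$, $2\le K\le N/2$, $\gamma\le N^{-3}$ and $T\ge\max\{N^{22},NM^3\}$. For every algorithm there is a $\gamma$-regular model on which*
$$
\mathbb E[\mathrm{Reg}(T)]\ge c\left(\frac{N\sqrt{KT}}{\log^{5/2}N}+\sqrt{NMT}\right).
$$

*Proof.* The two terms come from separate families of models (App. C). In the first family, the seller must pick one of about $N$ main products, whose sales depend on the companions displayed with it. One main product has better companions available than the others. We hide it by matching moments, as in lower bounds for support size (Raskhodnikova et al., 2009; Wu and Yang, 2019), and a supermartingale argument extends the matching to adaptive sampling. The second family places equal-revenue curves, as in Kleinberg and Leighton (2003), in $K$ separate markets.

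*The bound.* For inverse-polynomial $\gamma\le N^{-3}$ and $T\ge\mathrm{poly}(N,M)$, Theorems 1 and 2 agree up to logarithms in all four parameters. For $M=1$ the rate is $N\sqrt{KT}$. It exceeds the MNL rate by a factor $\sqrt{NK}$ and, unlike that rate, grows with the size of the display.

## 5 Regret with Continuous Prices

Now let $\mathcal X=[0,1]$. The curves $\beta_i$ are non-increasing and may be discontinuous. Rounding a price down can divert many customers from a more profitable product, but the balance equation shows that removing products repairs the damage.

**Lemma 2.** *For every offer $o$ there is an offer with prices in $\{0,1/M,\dots,(M-1)/M\}$ and revenue at least $R(o)-1/M$.*

*Proof.* Remove the products with $\beta_j(x_j)=0$, which changes nothing. Round the other prices down to $x'$, obtaining an offer $\bar o$. Since $q$ increases with $\beta$, we have $q_{\bar o}\ge q_o$. The bracket in (1) equals $p_o(j)/q_j\ge0$, so $p_oB_{\bar o}\le q_{\bar o}$. By Prop. 1(iii), some sub-offer of $\bar o$ earns at least $p_o\cdot x'\ge R(o)-1/M$. ∎

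We run Balance Elimination on this grid with $M=\lceil(T/(N\ell^2))^{1/3}\rceil$ and add $T/M$ to the bound of Theorem 1.

**Corollary 1.** *For every $\gamma$-regular model with $\mathcal X=[0,1]$, with probability at least $1-1/T$,*
$$
\mathrm{Reg}(T)\le C\,N^{1/3}(T\log T)^{2/3}+C\,N\sqrt{KT}\log T+2\,T^{1/3}\Lambda^{36}.
$$

Conversely, Lemma 5 in App. C.2 with $M=\lfloor(T/N)^{1/3}\rfloor$ gives the following.

**Corollary 2.** *Consider the cardinality constraint with $\mathcal X=[0,1]$. Let $N\ge2$, $1\le K\le N$, $\gamma\le N^{-3}$ and $T\ge512N$. Every algorithm, even one that knows $\lambda$ and $P$, has $\mathbb E[\mathrm{Reg}(T)]\ge cN^{1/3}T^{2/3}$ on some $\gamma$-regular model.*

These corollaries include the unconstrained problem $K=N$. The exponent of $T$ is that of a single product, and the unknown chain contributes only lower-order terms.

## 6 Illustrative Example

Take $\lambda_j=P_{ij}=1/(N+1)$. Then $G=I+\mathbf 1\mathbf 1^\top$, $A_{ij}=1$ for $i\ne j$, and $q_j=\beta_j/(1+\beta_j)$. The solution of (1) is

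$$
p_o(j)=\frac{\beta_j(x_j)}{1+\sum_{i\in S}\beta_i(x_i)} ,
$$

which is the MNL model with arbitrary non-increasing attraction curves in $[0,1]$. Corollary 1 prices this model without any parametric assumption, although the algorithm is never told that choices are logit.

**Discussion.** With fixed prices, assuming MNL lowers the minimax regret from $N\sqrt{KT}$ to $\sqrt{NT}$. Once $M\ge NK$, the term $\sqrt{NMT}$ dominates, and that term is unavoidable in the worst case even when the chain is known. A seller with enough prices to test therefore pays at most logarithmic factors for also learning an arbitrary chain.

## 7 Conclusions

We determined the minimax regret of joint assortment and pricing under Markov chain choice, up to logarithms, for finite and continuous price sets. Three limitations remain. First, the algorithm enumerates offers, so it runs in polynomial time only for fixed $K$. Planning under a cardinality constraint is APX-hard (Désir et al., 2020), but an oracle-efficient version may exist. Second, the burn-in is a large polynomial in $N/\gamma$, which we have not optimized. Third, for finite price sets, our lower bound on the substitution term does not cover $K>N/2$.

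## A The Balance Equation (Proposition 1)

Write $\beta_j=\beta_j(x_j)$ for $j\in S$, and set $\beta_j=p(j)=0$ otherwise. Let $c_j=1-\beta_j+\beta_jG_{jj}$, so that $B_o(i,j)=\beta_jG_{ij}/c_j$ for $i\neq j$.

The entry $G_{ij}$ is the expected number of visits to $j$ from $i$ when nothing is offered. Hence $G_{ij}\le G_{jj}$, $1\le c_j\le G_{jj}\le1/\gamma$, and $\gamma G_{jj}\le u_j\le1/\gamma$. This gives the bounds on the entries of $A$ and $B_o$.

**Step 1: Sales.** Let $v_j$ be the expected number of visits to $j$ under $o$. Then $p(j)=\beta_jv_j$ and $v=\lambda+(v-p)P$, so $v-p=u-pG$. Multiplying coordinate $j$ by $\beta_j$ gives
$$
c_j\,p(j)=\beta_j\Big(u_j-\sum_{i\ne j}p(i)G_{ij}\Big),
$$
which is (1). For two products and $\beta=1$, this is a case of Lemma 1 of Gupta and Hsu (2017). Equation (1) gives $p(j)\le q_j$. Also $p(j)\ge\gamma\beta_j\ge\gamma^2q_j$.

**Step 2: Values.** Let $x\in\mathbb R^S$ be any vector, extended by zeros, and let $\chi$ be either the identity or the positive part. With products taken coordinatewise, the map $g\mapsto Pg+\beta\,\chi(x-Pg)$ is a contraction in the sup norm. Let $g$ be its fixed point. Put $y=\chi(x-Pg)$ and $b_j=c_jy_j$ for $j\in S$. Since $g=G(\beta y)$, for $i\in S$ we have
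$$
(B_ob)_i=(1-\beta_i)y_i+\sum_jG_{ij}\beta_jy_j=(1-\beta_i)y_i+g_i=(Pg)_i+y_i .
$$

If $\chi$ is the identity, then $B_ob=x$ and $\|g\|_\infty\le\|x\|_\infty$. So $\|b\|_\infty\le2\|x\|_\infty/\gamma$, which completes (ii).

Now let $\chi$ be the positive part and $x$ the price vector, so that $g$ is the usual optimal stopping value. Let $S'=\{i\in S:y_i>0\}$. Then $b\ge0$ is supported on $S'$, and $B_ob\ge x$ with equality on $S'$. Hence $B_{o'}b_{S'}=x_{S'}$ and $b_i\le x_i\le1$ on $S'$. Finally, for $\mu$ as in (iii),
$$
R(o')=p_{o'}B_{o'}b_{S'}=q_o\cdot b\ge\mu B_ob\ge\mu\cdot x. \qquad∎
$$

## B Analysis of Balance Elimination (Lemma 1)

Let $\eta=\Lambda^{-12}$, $\tau=\Lambda^{-4}$ and $d=N(NK+M)=N^2\kappa$. We often use $\|vB\|_1\le\|v\|_1\|B\|$ for row vectors $v$.

### B.1 Initialization

By Hoeffding's inequality, with probability at least $1-2T^{-5}$ every frequency in step 1 is within $\delta=\Lambda^{-17}$ of its mean. We work on this event.

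For a pair at the lowest price, (1) gives $A_{ij}=(q_j-p(j))/(q_jp(i))$, with denominator at least $\gamma^4$. Hence $|\tilde A_{ij}-A_{ij}|\le8\delta/\gamma^5$, and every entry of $\tilde B_o-B_o$ is at most $9\delta/\gamma^5$ in absolute value. Therefore
$$
|\tilde q_e-q_e|\le\eta,\qquad\|\tilde B_o-B_o\|\le\eta,\qquad\|\tilde B_o^{-1}\|\le4/\gamma. \tag{2}
$$

By Prop. 1(iii), there is an optimal offer $o^*$ with $b=B_{o^*}^{-1}x\in[0,1]^S$. It satisfies $\sum_jq_jb_j=R^*\le1$. By (2), $\|\tilde b_{o^*}-b\|_\infty\le\Lambda\eta$ and $w_j\le q_j+\tau$. Thus
$$
\sum_jw_j\tilde b_{o^*,j}^2\le\sum_j(q_j+\tau)(b_j+3\Lambda\eta)\le2,
$$
so $o^*$ is initially active.

We prove by induction that, at the start of phase $r$, the offer $o^*$ is active and every active offer satisfies
$$
\|\hat p_o-p_o\|_1\le\Lambda^2\varepsilon_r,\qquad|(\hat p_o-p_o)\cdot x|\le50\sqrt\ell\,\varepsilon_r. \tag{3}
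$$
For $r=1$ we have $(\hat p_o-p_o)\tilde B_o=\tilde q_o-q_o+p_o(B_o-\tilde B_o)$. So $\|\hat p_o-p_o\|_1\le4(N+1)\eta/\gamma\le\varepsilon_1$.

Now assume (3) and write $\varepsilon=\varepsilon_r$. Step 4 keeps $o^*$, and every offer it keeps has gap at most $200\sqrt\ell\,\varepsilon$.

### B.2 Length of a Phase

We use a weighted form of the elliptical potential argument (Abbasi-Yadkori et al., 2011). For the regression of a product, let $W=(-V_{21}V_{11}^{-1},\,I)$. Then $\Sigma=WVW^\top$ is the Schur complement of $V_{11}$. For two features $\varphi,\bar\varphi$ with first blocks $f,\bar f$, block inversion gives
$$
\varphi^\top V^{-1}\bar\varphi=f^\top V_{11}^{-1}\bar f+(W\varphi)^\top\Sigma^{-1}(W\bar\varphi). \tag{4}
$$
When $\bar\varphi=\varphi$, the two terms are $h'$ and $h''$.

An update multiplies $\det V_{11}$ by $1+h'$ and multiplies $\det V=\det V_{11}\det\Sigma$ by $1+h'+h''$. Since $\kappa\ge1$, the potential $\log\det V_{11}+\kappa\log\det\Sigma$ increases by
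$$
\log(1+h')+\kappa\log\Big(1+\frac{h''}{1+h'}\Big)\ge\log(1+h'+\kappa h'').
$$
So each round of step 5 raises the sum of these potentials over products by at least $\log(1+\varepsilon^2)\ge\varepsilon^2/2$.

All features have $\|\varphi\|_2^2\le9$, so all eigenvalues of $V$, $V_{11}$ and $\Sigma$ stay in $[1/T,10T]$. The total increase is therefore at most $3\ell N(M+\kappa(N+1))\le9d\ell$. Hence step 5 lasts $n\le18d\ell/\varepsilon^2$ rounds.

For a minor item $e$, each of its rounds raises $\log\det V$ by at least $N\varepsilon^2/2$, and the total increase is at most $6N\ell$. So it takes $n_e\le12\ell/\varepsilon^2$ rounds. Since $NM\le d$, the phase lasts at most $30d\ell/\varepsilon^2$ rounds.

### B.3 Accuracy of a Completed Phase

Condition on the history at the start of the phase. Steps 5 and 6 choose offers without looking at the new purchases, so the sequence of offers is deterministic and the purchases are independent.

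**Step 1: The means are almost linear.** Let $\rho=\hat p_oB_o-q_o=(\hat p_o-p_o)B_o$. By (2) and (3),
$$
|\rho_j|\le\Lambda^2\varepsilon,\qquad|m_{o,j}-\rho_j/\sqrt{w_j}|\le\eta\Lambda^2\varepsilon/\sqrt\tau .
$$

For the regression of product $j$, let $\theta=((1/q_{(j,x)})_x;\,A_{\cdot j},-1)$, with the entries at minor prices replaced by zero. Then $\varphi_{o,j}\cdot\theta=(w_j/q_j)\,\rho_j/\sqrt{w_j}$, and $|w_j/q_j-1|\le2\eta/\tau$.

For a minor item $e$ of product $j$, let $\theta=\tau^{-1/2}(\mathbf e_j+q_eA_{\cdot j},-q_e)$. Then $\varphi_{o,j}\cdot\theta=\rho_j/\sqrt{w_j}$.

In both cases $\|\theta\|_2^2\le T$ and
$$
|m_{o,j}-\varphi_{o,j}\cdot\theta|\le3\eta\tau^{-3/2}\Lambda^2\varepsilon=3\Lambda^{-4}\varepsilon .
$$

Fix an active $o$ and $j\in S$, and put $\omega_t=\varphi_{o,j}^\top V^{-1}\varphi_t$. The ridge bias is $|\varphi_{o,j}^\top V^{-1}\theta|/T\le\sqrt{h_{o,j}}$. Hence
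$$
|\hat m_{o,j}-m_{o,j}|\le\Big|\sum_t\omega_t(Z_t-\mathbb EZ_t)\Big|+\sqrt{h_{o,j}}+3\Lambda^{-4}\varepsilon\Big(1+\sum_t|\omega_t|\Big). \tag{5}
$$

**Step 2: The weights.** The presented offers are active, so they too satisfy the stopping conditions at the end of the phase.

For a major item $e=(j,x_j)$, split $\omega_t=\omega_t'+\omega_t''$ according to (4). Let $f$ and $f_t$ be the $x_j$-coordinates of $\varphi_{o,j}$ and $\varphi_t$. Then $\omega'_t=ff_t/V_{11}(x_j,x_j)$. By (3) and Prop. 1(ii), every active offer containing $e$ has $\hat p(j)\in[\gamma^2q_e/2,\,2q_e]$. Therefore $\sum_t|\omega'_t|\le4/\gamma^2$. The vector $\omega'/\sqrt{h'_{o,j}}$ *depends only on $e$*. Its Euclidean norm is at most $1$ and its entries are at most $\varepsilon$.

Since $\sum_t(W\varphi_t)(W\varphi_t)^\top\preceq\Sigma$, we have $\sum_t\omega_t''^2\le h''_{o,j}$. By Cauchy–Schwarz, $|\omega''_t|\le\varepsilon\sqrt{h''_{o,j}}$. Using $h''_{o,j}\le\varepsilon^2/\kappa$ gives
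$$
\sum_t|\omega''_t|\le\sqrt{n\,h''_{o,j}}\le\sqrt{18N^2\ell}.
$$

For a minor item, in the same way, $\sum_t\omega_t^2\le h_{o,j}$, $|\omega_t|\le\varepsilon\sqrt{Nh_{o,j}}$ and $\sum_t|\omega_t|\le\sqrt{n_eh_{o,j}}\le\sqrt{12N\ell}$.

In all cases $1+\sum_t|\omega_t|\le\Lambda^2$. The last term of (5) is therefore at most $\varepsilon/\Lambda$.

**Step 3: The noise.** The variable $(\mathbf 1_YB_o)_j$ lies in $[0,1]$ and has mean $q_j$, by Prop. 1. Hence $\mathrm{Var}(Z_{o,j})\le(2q_j+2\eta^2)/w_j\le3$. Also $|Z_{o,j}-m_{o,j}|\le4\Lambda^2$.

Let $(\bar\omega_t)$ be fixed weights with Euclidean norm at most $1$ and entries at most $\sqrt N\varepsilon$ in absolute value. For $y\le6K\ell$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
$$
\Big|\sum_t\bar\omega_t(Z_t-\mathbb EZ_t)\Big|\le\sqrt{6y}+\tfrac83\Lambda^2\sqrt N\,\varepsilon y\le4\sqrt y .
$$

Apply this with $y=5\ell$ to the normalized vectors $\omega'$, of which there are at most $NM\le T$. Apply it with $y=6K\ell$ to the normalized vectors $\omega''$ and to those of the minor items, of which there are at most $K(NM+1)^K\le T^{K+1}$. With probability at least $1-4T^{-4}$, (5) then gives, for all active offers,
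$$
|\hat m_{o,j}-m_{o,j}|\le\begin{cases}15\sqrt{\ell\,(h'_{o,j}+\kappa h''_{o,j})}+\varepsilon/\Lambda&\text{for major }j,\\ 11N\sqrt\ell\,\varepsilon+\varepsilon/\Lambda&\text{for minor }j.\end{cases}
$$
Both bounds are at most $\Lambda\varepsilon$.

### B.4 Closing the Induction

The updated estimate $\hat p_o^+$ satisfies exactly
$$
\hat p_o^+-p_o=\big(\sqrt{w_j}\,(m_{o,j}-\hat m_{o,j})\big)_{j\in S}\,\tilde B_o^{-1}.
$$
Its $\ell_1$ norm is at most $4N\Lambda\varepsilon/\gamma\le\Lambda^2\varepsilon/2$.

The revenue error is at most $\sum_j\sqrt{w_j}\,|\tilde b_{o,j}|\,|m_{o,j}-\hat m_{o,j}|$. By Cauchy–Schwarz and steps 3 and 5 of the algorithm, the major items contribute at most $\sqrt2\,(15\sqrt\ell+1)\varepsilon$. The minor items contribute at most $N\sqrt\tau\,(4/\gamma)\Lambda\varepsilon\le\varepsilon$. The total is at most $25\sqrt\ell\,\varepsilon$, so (3) holds for phase $r+1$.

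Every phase contains at least one round, since its stopping conditions fail when $V=I/T$. The overall failure probability is therefore at most $2T^{-5}+4T^{-3}\le1/T$. ∎

## C The Lower Bound (Theorem 2)

Theorem 2 follows from Lemmas 3 and 5. When $M<8$, the term $\sqrt{NMT}$ is covered by the bound $cN\sqrt T$ of Lemma 3.

### C.1 The Cost of Unknown Substitution

**Lemma 3.** *Under the conditions of Theorem 2, every algorithm has worst-case expected regret at least $c\max\{N\sqrt T,\ N\sqrt{KT}/\log^{5/2}N\}$.*

We take $\beta\equiv1$. Purchases then do not depend on prices, so we may assume that all prices equal $1$. Equation (1) becomes $p_SG_{SS}=u_S$. Let $\mathcal R$ be the worst-case expected regret of the algorithm. We may assume $\mathcal R\le N\sqrt{KT}$.

We use integers $(k,D)$ chosen in one of two ways:

- (a) $k=D=1$.
- (b) $D=\lceil\log N\rceil$ and $k=\min\{K-1,\lfloor N/(1600D^2)\rfloor\}$, provided that $K-1\ge256D^2$. For $N\ge N_0$ this gives $k\ge256D^2$.

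We show that $\mathcal R\ge cN\sqrt{kT/D^3}$ in both cases. This proves the lemma, because (a) is always available, and (b) is unavailable only when $K=O(\log^2N)$.

**Step 1: The models.** Split the products into $K$ clusters. The clusters $C_1,\dots,C_k$ have size $s=\lfloor N/(4k)\rfloor\ge400D^2$. The clusters $C_{k+1},\dots,C_{K-1}$ are singletons. The remaining $J\ge N/4$ products form $C_0$. We call the products of $C_0$ *main products* and the others *companions*. Let $n_g=|C_g|$ and
$$
a=10N,\qquad n=\frac{10T}{J},\qquad\Delta^2=\frac{s}{8600D^2n},\qquad\zeta=\frac{4K(1+a)^2}{a}\,\Delta .
$$
Then $\Delta\le N/\sqrt T$ and $\zeta\le22N^3/\sqrt T\le\frac1{4(1+aN)^2}$.

A model is indexed by bits $\sigma_{ij}$ for companions $i$ and main products $j$, with $\sigma_{ij}=0$ on the singleton clusters. Let $E_g=I+a\mathbf 1\mathbf 1^\top$ on $C_g$, and let $E=\mathrm{diag}(E_1,\dots,E_{K-1})$. Set
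$$
G=\begin{pmatrix}E&X\\0&E_0\end{pmatrix},\qquad X_{ij}=1-\zeta\sigma_{ij},\qquad u_i=\frac a{4K},\qquad u_j=\frac a4,
$$
and define $P=I-G^{-1}$ and $\lambda=uG^{-1}$.

The matrix $E_g^{-1}=I-\frac a{1+an_g}\mathbf 1\mathbf 1^\top$ has row sums $1/(1+an_g)$, and its absolute row and column sums are at most $2$. This has the following consequences.

- Transitions within $C_g$ have probability $a/(1+an_g)$.
- The transition from a companion $i\in C_g$ to a main product $j$ has probability $(E^{-1}XE_0^{-1})_{ij}$. This is within $4\zeta$ of $\frac1{(1+an_g)(1+aJ)}$, so it lies between $0$ and twice that value.
- All other transitions vanish, and every exit probability is at least $\frac1{2(1+aN)}$.
- Companions have $\lambda_i=\frac a{4K(1+an_g)}$, with total at most $1/4$. Main products have $\lambda_j\in[\frac1{6J},\frac1{3J}]$.

So every $\sigma$ defines a valid $N^{-3}$-regular model.

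**Step 2: Sales.** Suppose $S$ contains $y_g$ products of $C_g$. An offered companion in $C_g$ sells with probability $\frac a{4K(1+ay_g)}$. Let $z\le1/4$ be the total over offered companions. An offered main product sells with probability within $\zeta/2$ of $\frac{a/4-z}{1+ay_0}$, with equality when $\sigma=0$.

Call $S$ *standard* if it contains exactly one product from each cluster. Let such an $S$ have main product $j$ and companions $i_g$. Compared with $\sigma=0$, probability
$$
\Delta\sum_{g\le k}\sigma_{i_gj}
$$
moves from "no purchase" to $j$, and nothing else changes. The outcome $j$ has probability at least $1/5$, and "no purchase" has probability at least $1/3$. Flipping one bit therefore changes the law of the purchase by KL divergence at most $8\Delta^2$.

A standard assortment earns at least $\frac14+\frac{K-1}{4K}-\frac3{4a}$. Any other feasible assortment misses a cluster, so it earns at most $\frac14+\frac{K-2}{4K}+\frac{N\zeta}2$. Its gap is thus at least $1/(5K)$, and the expected number of nonstandard rounds is at most $5K\mathcal R$.

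Define the *ideal* environment by answering nonstandard assortments as if $\sigma=0$. On one such round, the $\chi^2$ divergence of the real law from the ideal law is at most $2N^2\zeta^2$. By the chain rule, the KL divergence between the real and ideal histories is at most
$$
10KN^2\zeta^2\mathcal R=O(N^{10.5}/\sqrt T)=O(N^{-1/2}).
$$
For $N\ge N_0$, their total variation distance is at most $0.01$ for every $\sigma$.

**Step 3: Two priors with equal moments.** Let $l+D$ be binomial with parameters $2D$ and $1/2$. Let $\nu_0$ be the law of $l^2$ given that $l$ is even, and $\nu_1$ its law given that $l$ is odd. For any function $\Phi$,
$$
\mathbb E_{\nu_0}\Phi-\mathbb E_{\nu_1}\Phi=2^{1-2D}\sum_{l=-D}^D(-1)^l\binom{2D}{D+l}\Phi(l^2).
$$
This is a finite difference of order $2D$, so $\nu_0$ and $\nu_1$ have equal moments of orders $0,\dots,D-1$.

For $\Phi(t)=(1-t/s)^s$, the terms decrease in size with $|l|$. The difference is then at least
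$$
2^{1-2D}\binom{2D}D\Big(1-\frac2e\Big)\ge\frac1{4\sqrt D}. \tag{6}
$$

The *null prior* draws, independently for each main product $j$ and each $g\le k$, a value $t_{jg}\sim\nu_0$. It then draws the bits $\sigma_{ij}$, $i\in C_g$, independently with mean $t_{jg}/s$. The *planted prior* picks $j^*\in C_0$ uniformly and uses $\nu_1$ in place of $\nu_0$ for all the values $t_{j^*g}$.

Let $U_j$ count the clusters $g\le k$ that contain some $i$ with $\sigma_{ij}=1$. The best standard assortment containing $j$ earns a constant plus $\Delta U_j$. Under the planted prior,
$$
\mathbb P\Big(U_{j^*}-\max_{j\ne j^*}U_j\ge\frac k{8\sqrt D}\Big)\ge0.6. \tag{7}
$$
In case (a), $U_j=0$ for $j\neq j^*$, and $U_{j^*}=1$ with probability at least $1-1/e$. In case (b), each $U_j$ is binomial, and by (6) the means differ by at least $k/(4\sqrt D)$. By Hoeffding's inequality, each unfavorable deviation of size $k/(16\sqrt D)$ has probability at most $e^{-k/(128D)}\le N^{-2}$.

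**Step 4: Adaptive sampling cannot separate the priors.** We work in the ideal environment and fix $j^*$. Let $F$ be the event that more than $n$ standard assortments containing $j^*$ are presented. Fix $g\le k$ and all bits other than $(\sigma_{ij^*})_{i\in C_g}$. Let $Q(t)$ be the probability of $F$ when $t_{j^*g}=t$.

**Lemma 4.** *$Q$ is a polynomial, and $|Q(t)|\le\exp(86|t|n\Delta^2/s)$ for all complex $t$ with $|t|\le s/4$.*

*Proof.* Stop the history when the algorithm selects the assortment that makes $F$ occur, before the purchase is seen. Let $\mathbb E_0$ refer to $\sigma_{ij^*}=0$ for all $i\in C_g$. Let $L_i$ be the likelihood ratio of the stopped history for flipping the single bit $\sigma_{ij^*}$. A standard assortment contains exactly one product of $C_g$, so the likelihood ratios for several flips multiply. With $\xi=t/s$,
$$
Q(t)=\mathbb E_0\Big[\mathbf 1_F\prod_{i\in C_g}\big(1+\xi(L_i-1)\big)\Big].
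$$

For $y>0$ define
$$
\phi(y)=y-1-\log y,\qquad\psi(y)=1+\mathrm{Re}(\xi)(y-1)+8|\xi|\,\phi(y).
$$
Every complex $v$ satisfies $|1+v|\le1+\mathrm{Re}\,v+\min\{|v|^2/2,\,2|v|\}$. Moreover, $\phi(y)\ge(y-1)^2/8$ for $y\le2$, and $\phi(y)\ge(y-1)/4$ for $y\ge2$. Since $|\xi|\le1/4$, it follows that
$$
|1+\xi(y-1)|\le\psi(y),\qquad\psi(y)\ge3/4 .
$$

A standard round containing $j^*$ changes exactly one $L_i$, and other rounds change none. Under $\mathbb E_0$, the ratio $L_i$ is a martingale, while $-\log L_i$ gains at most $8\Delta^2$ in conditional expectation. So $\psi(L_i)$ gains at most $64|\xi|\Delta^2\le86|\xi|\Delta^2\,\psi(L_i)$.

Hence $\prod_i\psi(L_i)$, discounted by $e^{-86|\xi|\Delta^2}$ at each such round, is a supermartingale starting at $1$. At most $n$ such rounds are observed, which proves the bound. ∎

By the choice of $\Delta$, Lemma 4 gives $|Q|\le e$ on the disc of radius $100D^2\le s/4$. By Cauchy's estimate, the coefficient of $t^r$ in $Q$ is at most $e(100D^2)^{-r}$ in absolute value. Both priors are supported on $[0,D^2]$ and share their moments of order below $D$. Therefore
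$$
|\mathbb E_{\nu_1}Q-\mathbb E_{\nu_0}Q|\le e\sum_{r\ge D}100^{-r}\le3\cdot100^{-D}.
$$
Switching the $k$ clusters from $\nu_0$ to $\nu_1$ one at a time changes the probability of $F$ by at most $3k\cdot100^{-D}\le0.03$.

**Step 5: Conclusion.** Under the null prior the history does not depend on $j^*$, and at most $J/10$ main products appear in more than $n$ standard rounds. So $F$ has probability at most $0.1$ on average over $j^*$. By Steps 2 and 4, it has probability at most $0.14$ under the planted prior in the real environment.

With probability at least $0.46$, the event in (7) holds and $F$ fails. In that case at least $T-n\ge T/2$ rounds each have gap at least $\min\{\frac1{5K},\frac{\Delta k}{8\sqrt D}\}=\frac{\Delta k}{8\sqrt D}$. Since $sk\ge N/8$ and $J\ge N/4$,
$$
\mathcal R\ge c\,\frac{T\Delta k}{\sqrt D}\ge c'N\sqrt{kT/D^3}. \qquad∎
$$

### C.2 The Cost of Unknown Demand Curves

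**Lemma 5.** *Consider the cardinality constraint with $N\ge2$ and $1\le K\le N$. Let $M\ge8$, $T\ge NM^3$, and let $\mathcal X$ be either $\{1/M,\dots,1\}$ or $[0,1]$. There is a fixed chain $(\lambda,P)$ such that every algorithm has expected regret at least $\sqrt{NMT}/600$ on some $N^{-3}$-regular model with this chain.*

*Proof.* Split the products into $K$ clusters whose sizes $n_g$ differ by at most one. For $i,j$ in cluster $g$, set $\lambda_i=\frac1{K(n_g+1)}$ and $P_{ij}=\frac1{n_g+1}$. There are no transitions between clusters. A customer thus picks a uniform cluster and chooses within it by the logit formula of Sect. 6.

**Step 1: The base curves.** Let $\beta(x)=1/(5\max\{x,1/2\}-1)$. A product offered alone in its cluster earns $1/5$ per customer of that cluster at every price $x\ge1/2$, and less at lower prices.

If $y$ products of a cluster are offered, its revenue $z$ solves $z=\sum_i\beta(x_i)(x_i-z)$. When $z\ge1/5$, each summand is at most $(1-z)/4$. In all cases, therefore, $z\le y/(4+y)$.

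**Step 2: The perturbations.** Let $\epsilon=\frac1{30}\sqrt{NM/T}\le\frac1{30M}$. A *cell* is a product together with an interval $(\bar x-1/M,\bar x]\subseteq(1/2,1]$, where $M\bar x$ is an integer. Cluster $g$ has $H_g=n_g\lfloor M/2\rfloor\ge4$ cells, and $KH_g\ge NM/6$.

In each cluster, independently, pick one cell uniformly. On that cell replace the curve by $\min\{(1+\epsilon)\beta(x),\,\beta(\bar x-1/M)\}$. The new curve is non-increasing and equals $(1+\epsilon)\beta(\bar x)$ at $\bar x$. So the best single-product revenue $z_g^*$ of the cluster is at least $1/5+\epsilon/10$. The perturbation raises the cluster's revenue under any offer by at most $\epsilon$.

**Step 3: Splitting the regret.** Suppose an offer has $y_g$ products in cluster $g$ and earns $z_g$ there. Since $\sum_gy_g\le K$, its gap is at least
$$
\frac1K\sum_g\Big(z_g^*-z_g+\frac{y_g-1}6\Big).
$$
For every integer $y\ge0$ with $y\ne1$, we have $\frac15-\frac y{4+y}+\frac{y-1}6\ge\frac1{30}$. Hence every bracket is nonnegative. It is at least $\epsilon/10$ unless the cluster's offer is a single item in the chosen cell.

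**Step 4: Information.** Fix a cluster $g$ and the cells chosen in the other clusters. Let $\mathbb P_0$ be the law of the history when cluster $g$ is unperturbed, and $\mathbb P_\alpha$ its law when cell $\alpha$ is chosen.

Suppose a product has logit probability $\pi$ and its attraction is multiplied by $1+\epsilon'$, with $0\le\epsilon'\le\epsilon$. The resulting KL divergence is $\log(1+\epsilon'\pi)-\pi\log(1+\epsilon')\le\pi\epsilon^2/2$. An offer meets at most one cell per product, and the cluster is visited with probability $1/K$. By convexity and the chain rule,
$$
\sum_\alpha\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\alpha)\le\frac{T\epsilon^2}{2K}.
$$

Let $T_\alpha$ count the rounds in which the cluster's offer is a single item in $\alpha$. Since $\sum_\alpha T_\alpha\le T$, Pinsker's and Jensen's inequalities give
$$
\frac1{H_g}\sum_\alpha\mathbb E_\alpha T_\alpha\le\frac T{H_g}+T\sqrt{\frac{T\epsilon^2}{4KH_g}}\le\frac T2 .
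$$
Averaging over clusters, the expected regret is at least $\epsilon T/20=\sqrt{NMT}/600$. ∎
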